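# Sums of Dissociations: The Exponential Cost of Tight Oblivious Bounds for Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociating $n$ variables of a formula bounds its weighted model count with one evaluation, but the error can be exponential in $n$. Conditioning on the same variables is exact but takes $2^n$ evaluations. We determine, up to a factor $e^{o(n)}$, how many terms a nonnegative sum of dissociations needs in the worst case to give an oblivious bound with subexponential error. We assume bounded clause width and dissociated variables whose weights are bounded away from 0 and 1. For monotone variables of weight $1/2$, the answer is $(5/4)^n$ for upper bounds and $(3/2)^n$ for lower bounds. At these sizes the relative error can be made inverse polynomial. Exponentially smaller sums have exponential error, even when tuned to the instance. Each non-monotone variable costs a factor of 2 when formulas need not be closed under resolution. We also show that, on some 2-CNF, deterministic black-box use of $K$ evaluations improves on the square-root upper bound by a factor of at most $4(K+1)$.

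## 1 INTRODUCTION

Many inference tasks in graphical models and probabilistic databases reduce to *weighted model counting* (WMC). Exact WMC is intractable in general, and the difficulty can often be traced to a set of $n$ variables whose removal leaves an easy formula. Cutset conditioning (Pearl, 1988) enumerates their $2^n$ assignments and returns the exact count. Partition-based schemes such as mini-buckets (Dechter and Rish, 2003) split each variable into copies and return a bound after one pass.

*Dissociation* is a scheme of the second kind in which the copies receive new probabilities. Gatterbauer and Suciu (2014) characterized, for monotone formulas, the probabilities that give *oblivious* bounds, which hold whatever the weights of the other variables. Chou, Gatterbauer and Gogate (2018) extended the scheme to non-monotone 2-CNFs. Their experiments keep the best of 100 runs, and they leave tighter bounds to future work.

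A natural way to tighten a bound is to combine several dissociations. For example, one can branch on some variables, dissociate the others, and add the results. Anytime algorithms use steps of this kind (Van den Heuvel et al., 2019). In this paper we ask how many terms are needed before the exponential error disappears.

Our results are as follows. (1) For bounded clause width and weights bounded away from 0 and 1, we construct oblivious sums with inverse polynomial relative error. A monotone variable of weight $p$ contributes a factor $1+(1-p)p^{p/(1-p)}$ to the size of an upper bound, and $2-p$ to the size of a lower bound. A non-monotone variable contributes 2. (2) We prove that these factors are optimal among nonnegative sums. (3) We show that the width assumption cannot be dropped. (4) We prove a weaker exponential limit for deterministic upper bounds that combine evaluations in any way.

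## 2 BACKGROUND

### 2.1 WEIGHTED MODEL COUNTING AND DISSOCIATION

A weighted CNF $\mathcal F$ gives each variable an independent probability of being true, called its weight. The WMC $Z(\mathcal F)$ is the probability that all clauses hold. A W2CNF has at most two literals per clause.

Let $X_1,\dots,X_n$ be the variables to dissociate. The occurrences of $X_i$ are distributed among $d_i\ge2$ *clones* $X_{i;j}$, each of which occurs with one sign only. We call $X_i$ *monotone* if all its clones have the same sign, and *mixed* otherwise. After renaming, monotone variables occur positively. Let $p_i\in(0,1)$ be the weight of $X_i$.

**Definition 1. (Pattern).** *A pattern lists the weights $p_i$ and the signs of all clones. A formula with this pattern may have any number of other variables, with any signs and weights. It has width $r$ if each clause contains at most $r$ clones.*

All formulas below share a given pattern. A vector $\mathbf w$ assigns to each clone a probability $w_{i;j}\in[0,1]$ that *its literal* is true. We write $Z'(\mathcal F,\mathbf w)$ for the WMC when the clones are independent with these probabilities. Conditioning on $\mathbf x\in\{0,1\}^n$ is the special case in which each literal receives its truth value under $\mathbf x$. We denote that count by $Z(\mathcal F\mid\mathbf x)$.

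**Example 2.** *Take $n$ disjoint copies of $(X\vee Y_1)(X\vee Y_2)$, the running example of Chou et al. (2018), with all weights $1/2$. Then $Z=(5/8)^n$. Their square-root rule $w_{i;j}=\sqrt{1/2}$ gives an upper bound of about $0.729^n$. The rule $w_{i;j}=1/2$ gives the lower bound $(9/16)^n$.*

### 2.2 PROBABILISTIC TOOLS

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, KL for relative entropy and TV for total variation distance. Besides the chain rule and subadditivity of entropy (Cover and Thomas, 2006), we use the following standard facts.

- $\mathrm{TV}(R,P)^2\le\mathrm{KL}(R\|P)$, by Pinsker's inequality.
- If $P$ is a product distribution, the marginals satisfy $\sum_i\mathrm{KL}(R_i\|P_i)\le\mathrm{KL}(R\|P)$.
- On a four-point space, $|H(R)-H(P)|=O\big(\sqrt{\mathrm{TV}(R,P)}\big)$.
- (Chernoff bound.) For $0<\xi<1$, the average of $N$ i.i.d. variables in $[0,T]$ with mean $\theta$ lies outside $(1\pm\xi)\theta$ with probability at most $2\exp(-\xi^2N\theta/(3T))$.

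## 3 SUMS OF DISSOCIATIONS

**Definition 3. (Oblivious sum).** *A sum of size $K$ is an expression*
$$B(\mathcal F)=\sum_{k=1}^K a_k\,Z'(\mathcal F,\mathbf w^k),\qquad a_k>0 .$$
*It is a U-sum for a class of formulas if $B\ge Z$ throughout the class, and an L-sum if $B\le Z$ throughout the class. Its gap on a formula with $Z>0$ is $B/Z$ or $Z/B$, respectively.*

A single dissociation has size 1, and cutset conditioning has size $2^n$. A branching tree on the $X_i$ with one dissociation at each leaf has one term per leaf. A sum may be chosen with full knowledge of the instance, provided it remains valid for the class. In particular, the best of any number of dissociations has size 1.

We assign to each variable the costs $c_i^U$ and $c_i^L$ in Table 1, and put $K_D=\prod_i c_i^D$ for $D\in\{U,L\}$.

Table 1: Cost of one dissociated variable.

| Variable | $c_i^U$ | $c_i^L$ |
|---|---|---|
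| Monotone, weight $p$ | $1+(1-p)p^{p/(1-p)}$ | $2-p$ |
| Monotone, weight $1/2$ | $5/4$ | $3/2$ |
| Mixed | $2$ | $2$ |

In the next two theorems, $p_0>0$ is fixed, every $p_i$ lies in $[p_0,1-p_0]$, and $n$ is sufficiently large. Implied constants may depend on the fixed parameters, but not on the pattern.

**Theorem 4. (Tight sums).** *Fix $r\ge1$ and $a>0$, and let $\varepsilon=n^{-a}$. For the class of formulas of width $r$:*

- *U: There is a random U-sum of size at most $K_Ue^{o(n)}$, valid for every outcome, with $\mathbb E\,B(\mathcal F)\le(1+\varepsilon)Z(\mathcal F)$ for every $\mathcal F$.*
- *L: There is an L-sum of size at most $K_Le^{o(n)}$ with $B(\mathcal F)\ge(1-\varepsilon)Z(\mathcal F)$ for every $\mathcal F$.*

*Both sums use only conditionings. Descriptions of them can be found from the pattern in an expected $e^{o(n)}$ operations on real numbers.*

Since $B-Z\ge0$ in case U, Markov's inequality shows that the gap on any given formula is at most $1+2\varepsilon$ with probability at least $1/2$. For example, take a W2CNF with a given cycle cutset of $n$ monotone variables of weight $1/2$. We obtain a guaranteed upper bound with this accuracy from $1.25^{n+o(n)}$ computations on forests.

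**Theorem 5. (Optimality).** *For every $\delta>0$ there is an $\eta>0$ with the following property. For each pattern and each $D\in\{U,L\}$, there is a W2CNF with one clause per clone on which every $D$-sum for W2CNFs of size at most $K_De^{-\delta n}$ has gap at least $e^{\eta n}$.*

Thus fractional clone weights, which are essential to a single dissociation, do not reduce the exponent needed for a tight bound.

The dependence on randomness or on the instance in case U is also necessary. Suppose one sum satisfies $Z\le B\le\Gamma Z$ on all W2CNFs, with $\Gamma=e^{o(n)}$. Then $B/\Gamma$ is an L-sum with gap at most $\Gamma$, so its size is at least $K_Le^{-o(n)}$.

### 3.1 COMPARISON WITH EARLIER WORK

The optimality statements of Gatterbauer and Suciu (2014) and Chou et al. (2018) concern one dissociation. Bounded conditioning (Horvitz et al., 1989) and cutset sampling (Bidyuk and Dechter, 2007) evaluate a subset of the cutset assignments, with accuracy that depends on the instance. Beame et al. (2013) prove lower bounds for exact model counters. Fast exponential-time approximation schemes (Goldberg et al., 2021; Clinch et al., 2026) inspect the instance and are measured by its total number of variables, so their running times are not comparable with our sizes.

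Our proofs use several known ideas. Case L of Theorem 4 applies sensitivity sampling (Langberg and Schulman, 2010). Case U applies the principle that importance sampling needs about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018). The entropy argument for Theorem 5 follows the converse of Wyner (1975) for mixtures of product distributions. Yu and Tan (2020) showed in that setting that pointwise domination can require a larger mixture.

The constants have also appeared elsewhere. For a monotone variable, $\ln c_i^U$ is the capacity of the Z-channel. The same $c_i^U$ governs approximate exhaustive search (Esmer et al., 2022), and a base of the form $2-p$ arises in monotone local search (Fomin et al., 2019). To our knowledge, neither threshold was known for bounds on WMC.

## 4 CONSTRUCTING TIGHT SUMS

Fix $D$ and write $c_i=c_i^D$. Let $\mu$ be the product distribution with $\mu_i(1)=p_i$, so that $Z(\mathcal F)=\sum_{\mathbf x}\mu(\mathbf x)Z(\mathcal F\mid\mathbf x)$. We will replace $\mu$ by a measure with small support. The support is sampled from the product distribution $\nu$ with $\nu_i(1)=1/c_i$.

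To make the samples easy to verify, we partition the variables into $\lceil n/b\rceil$ blocks of size at most $b=\lceil n^{1/(r+1)}\rceil$. Within a block $I$, restrict $\mu$ and $\nu$ to $\{0,1\}^I$ and put
$$\ell(\mathbf x)=\mu(\mathbf x)/\nu(\mathbf x),\qquad C=\prod_{i\in I}c_i .$$
Let $\mathcal A$ be the family of nonempty solution sets of width-$r$ CNFs on the variables of $I$ in which monotone variables occur only positively. There are at most $(2b+1)^r$ possible clauses, so $\ln|\mathcal A|=O(b^r)$.

**Lemma 6. (Importance weights).** *There is a $\tau\ge 0$ with $\tau=O(b^{2/3})$ such that, for every $A\in\mathcal A$:*

- *U: If $\mathbf x\sim\mu(\cdot\mid A)$, then $\ell(\mathbf x)\le Ce^\tau\mu(A)$ with probability at least $1-\exp(-b^{1/3})$.*
- *L: Every $\mathbf x\in A$ satisfies $\ell(\mathbf x)\le C\mu(A)$.*

*Proof.* (L) Let $\theta$ be the product of $1-p_i$ over the monotone $i$ with $x_i=0$. The set $A$ contains every point obtained from $\mathbf x$ by raising some of these coordinates, so $\mu(A)\ge\mu(\mathbf x)/\theta$. For monotone $i$ we have $\nu_i(0)=(1-p_i)/c_i$, and for mixed $i$ we have $\nu_i(0)=1/c_i$. Hence $\nu(\mathbf x)=\theta/C$, which gives the claim.

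(U) Reveal $\mathbf x\sim\mu(\cdot\mid A)$ one coordinate at a time, and let $q_i$ be the law of $x_i$ given the earlier coordinates. Then
$$\ln\frac{\ell(\mathbf x)}{\mu(A)}=\sum_{i\in I}\zeta_i,\qquad \zeta_i=\ln\frac{q_i(x_i)}{\nu_i(x_i)} .$$
The conditional mean of $\zeta_i$ is $\mathrm{KL}(q_i\|\nu_i)$. We claim that it is at most $\ln c_i$. This is clear for mixed $i$, where $\nu_i$ is uniform.

For monotone $i$, raising $x_i$ preserves $A$, so $q_i(1)\in[p_i,1]$. By convexity it suffices to check the two endpoints. Table 1 gives
$$\ln(c_i-1)=-\frac{h(p_i)}{1-p_i}.\tag{1}$$
At $q_i(1)=1$ the divergence is $\ln c_i$. At $q_i(1)=p_i$ it is $-h(p_i)+\ln c_i-(1-p_i)\ln(c_i-1)$, which equals $\ln c_i$ by (1).

The values of $\nu_i$ are bounded away from zero, and $z\ln^2z$ is bounded on $[0,1]$. So $\zeta_i$ is bounded above and has bounded conditional second moment. The inequality $e^z\le1+z+z^2e^{\max(z,0)}/2$ now gives a constant $\kappa>0$ such that
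$$\mathbb E[e^{\lambda\zeta_i}\mid\text{earlier coordinates}]\le\exp(\lambda\ln c_i+\kappa\lambda^2),\qquad 0\le\lambda\le1 .$$
Therefore $\Pr[\sum_i\zeta_i>\ln C+\tau]\le\exp(\kappa\lambda^2b-\lambda\tau)$. Take $\lambda=b^{-1/3}$ and $\tau=(\kappa+1)b^{2/3}$. ∎

> **Algorithm 1: Sparse conditioning**
>
> **Input:** A pattern, a width $r$, an accuracy $\varepsilon$ and a direction $D$
>
> **1.** Set $\xi=\varepsilon/(6n)$.
>
> **2.** For each block, independently:
>
> - **2a.** Draw $N=\lceil6Ce^\tau\xi^{-2}\ln(2|\mathcal A|/\xi)\rceil$ points from $\nu$. Let $\hat\mu$ put mass $\ell(\mathbf x)/N$ on each draw $\mathbf x$.
> - **2b.** Test every $A\in\mathcal A$. For U, require $\hat\mu(A)\ge(1-\xi)^2\mu(A)$. For L, require $|\hat\mu(A)-\mu(A)|\le\xi\mu(A)$. If a test fails, return to 2a.
> - **2c.** Divide $\hat\mu$ by $(1-\xi)^2$ for U, or by $1+\xi$ for L.
>
> **Output:** The product $\tilde\mu$ of the block measures, which describes $B(\mathcal F)=\sum_{\mathbf x}\tilde\mu(\mathbf x)Z(\mathcal F\mid\mathbf x)$

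*Proof of Theorem 4.* Fix $A$, and for $\mathbf x\sim\nu$ consider the variable
$$\ell(\mathbf x)\,\mathbf 1\big[\mathbf x\in A,\ \ell(\mathbf x)\le Ce^\tau\mu(A)\big].$$
By Lemma 6, its mean is at least $(1-\xi)\mu(A)$ in case U, since $\exp(-b^{1/3})\le\xi$ for large $n$. In case L the truncation has no effect and the mean is $\mu(A)$. By the Chernoff bound, the test for $A$ fails with probability at most $\xi/|\mathcal A|$. Each round therefore succeeds with probability at least $1-\xi$.

A round takes $e^{O(b^r)}=e^{o(n)}$ operations. The output has size at most
$$K_D\exp\big(\lceil n/b\rceil\cdot O(b^{2/3}+\ln n)\big)=K_De^{o(n)} .$$

Now let $\mathcal F$ have width $r$. If all its variables outside one block are fixed, the satisfying assignments of that block form a member of $\mathcal A$ or the empty set. We can therefore replace $\mu$ by $\tilde\mu$ one block at a time and apply the tests of step 2b.

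In case L, each replacement multiplies the count by a factor in $[1-2\xi,1]$. Hence $(1-\varepsilon)Z\le B\le Z$.

In case U, no replacement decreases the count, so $B\ge Z$. Before testing, $\mathbb E\hat\mu=\mu$. Conditioning on success increases this expectation by a factor of at most $(1-\xi)^{-1}$ at each point. Since the blocks are independent, $\mathbb E\tilde\mu\le(1-\xi)^{-3n}\mu\le(1+\varepsilon)\mu$ pointwise. ∎

## 5 OPTIMALITY

We first express a sum as a mixture of product distributions. We then show that the terms which matter in a tight mixture behave like conditionings, and we count how many such terms are needed.

### 5.1 THE WITNESS FORMULA

Choose two clones of each $X_i$, numbered 1 and 2. For mixed $X_i$, choose the first positive and the second negative. The *witness* $\mathcal W$ contains the clauses
$$(X_i\vee Y_{i1})(X_i\vee Y_{i2})\ \text{ for monotone }X_i,\qquad(X_i\vee Y_{i1})(\overline{X_i}\vee Y_{i2})\ \text{ for mixed }X_i .$$
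Every other clone is placed in a clause with a fresh variable of weight 1 and has no effect. The variable $Y_{ij}$ is false with odds $u_{ij}>0$, to be chosen below.

The *state* $\mathbf s\in\{0,1\}^{2n}$ has $s_{ij}=1$ when $Y_{ij}$ is false. We call the pair $(s_{i1},s_{i2})$ *site* $i$. If $v(\mathbf s)>0$ is the prior probability of the state, then
$$Z(\mathcal W)=\sum_{\mathbf s}v(\mathbf s)M(\mathbf s),\qquad Z'(\mathcal W,\mathbf w)=\sum_{\mathbf s}v(\mathbf s)\,\mathbf w^{\mathbf s}.$$
Here $\mathbf w^{\mathbf s}=\prod w_{i;j}^{s_{ij}}$ with $0^0=1$, and $M$ is a product over sites. On $(00,10,01,11)$ its factor is $(1,p_i,p_i,p_i)$ at a monotone site and $(1,p_i,1-p_i,0)$ at a mixed site.

Given a sum $B$, define
$$P(\mathbf s)=\frac{v(\mathbf s)M(\mathbf s)}{Z(\mathcal W)},\qquad P_k(\mathbf s)=\frac{v(\mathbf s)(\mathbf w^k)^{\mathbf s}}{Z'(\mathcal W,\mathbf w^k)},\qquad\alpha_k=\frac{a_kZ'(\mathcal W,\mathbf w^k)}{Z(\mathcal W)} .$$
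Both $P$ and $P_k$ are products over sites. We write $P^{(i)}$ and $P_k^{(i)}$ for their factors.

An oblivious sum stays valid when the $Y$ variables receive weights 0 and 1, which fixes any state we like. So, if $\Gamma$ is the gap on $\mathcal W$, then
$$\text{U:}\quad\sum_k\alpha_kP_k\ge P\ \text{ pointwise},\qquad\sum_k\alpha_k=\Gamma,\tag{2}$$
$$\text{L:}\quad\sum_k\alpha_kP_k\le P\ \text{ pointwise},\qquad\sum_k\alpha_k=1/\Gamma.\tag{3}$$

At one site, clone weights $w=(w_1,w_2)$ produce the distribution
$$Q_w\propto(1,\ u_1w_1,\ u_2w_2,\ u_1u_2w_1w_2).$$
We now choose the odds, dropping the index $i$ where possible.

**Monotone sites.** Take $u_1=u_2=u$, and put $Q^0=Q_{(0,0)}$ and $Q^1=Q_{(1,1)}$. Then
$$P^{(i)}=(1-t)Q^0+tQ^1,\qquad t=\frac{p(1+u)^2}{1-p+p(1+u)^2},$$
where $t$ is the posterior probability that $X=1$. As $u$ ranges over $(0,\infty)$, $t$ ranges over $(p,1)$. Since $1<c^U<c^L<1/p$, we may choose $u$ so that $t=1/c^D$. By continuity, $u$ stays in a compact subset of $(0,\infty)$ as $p$ varies in $[p_0,1-p_0]$. For $p=1/2$ and $D=U$, this gives $u=1$, which is Example 2.

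**Mixed sites.** Take $u_1=n/p$ and $u_2=n/(1-p)$, so that $P^{(i)}\propto(1,n,n,0)$. Let $Q^0$ and $Q^1$ be the point masses at $01$ and $10$, and let $t=1/2$. Then $P^{(i)}$ is within $1/n$ of $(1-t)Q^0+tQ^1$ in total variation.

### 5.2 RIGIDITY

**Lemma 7. (Rigidity).** *Let $w$ be a random point of $[0,1]^2$, and put $\epsilon=\mathrm{TV}(\mathbb EQ_w,P^{(i)})+1/n$. There is a bit $\beta=\beta(w)$ with*
$$\mathbb E\,\mathrm{TV}(Q_w,Q^\beta)=O(\epsilon),\qquad\Pr[\beta=1]=t+O(\epsilon).$$
*At a monotone site we also have $\mathbb E|w_1-\beta|=O(\epsilon)$, and all three estimates hold uniformly for $u$ in any compact subset of $(0,\infty)$.*

*Proof.* At a monotone site, let $g=(0,u,u,-2)$ and $\Delta=w_1(1-w_2)+(1-w_1)w_2$. The mean of $g$ under $Q_w$ is
$$\frac{u^2\Delta}{(1+uw_1)(1+uw_2)} .$$
It vanishes for $Q^0$ and $Q^1$, and hence for $P^{(i)}$. It follows that $\mathbb E\Delta=O(\epsilon)$.

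Let $\beta$ be a bit nearest to $w_1$. Since $\Delta$ is a convex combination of $w_1$ and $1-w_1$, we have $|w_1-\beta|\le\Delta$. The two summands of $\Delta$ differ by $w_1-w_2$, so $|w_1-w_2|\le\Delta$. The map $w\mapsto Q_w$ is Lipschitz, and therefore $\mathrm{TV}(Q_w,Q^\beta)=O(\Delta)$.

At a mixed site, put $\Delta=Q_w(00)+Q_w(11)$, so that $\mathbb E\Delta\le\epsilon$. We have
$$Q_w(10)\,Q_w(01)=Q_w(00)\,Q_w(11)\le\Delta^2/4 .$$
One of $Q_w(10)$ and $Q_w(01)$ is thus at most $\Delta/2$. Hence $Q_w$ is within $3\Delta/2$ of $Q^0$ or $Q^1$, and we choose $\beta$ accordingly.

In both cases, $\mathbb EQ^\beta$ is within $O(\epsilon)$ of $(1-t)Q^0+tQ^1$. This distance equals $|\Pr[\beta=1]-t|\cdot\mathrm{TV}(Q^0,Q^1)$, and the last factor is bounded away from zero. ∎

### 5.3 PROOF OF THEOREM 5

Put $\rho=\sqrt{(\ln\Gamma)/n}$. We may assume $\rho\le1$, since otherwise $\Gamma>e^n$. We show in both directions that
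$$\ln K\ge\ln K_D-O\big(n\sqrt{\rho+1/n}\big).\tag{4}$$
If $K\le K_De^{-\delta n}$ and $n$ is large, (4) bounds $\rho$ below by a positive constant, which proves the theorem.

**Upper bounds.** Define a joint distribution of $(k,\mathbf s)$ by
$$J(k,\mathbf s)=P(\mathbf s)\,\frac{\alpha_kP_k(\mathbf s)}{\sum_l\alpha_lP_l(\mathbf s)},$$
with $J=0$ where $P=0$. Its state marginal is $P$. Let $J_k$ be the law of $\mathbf s$ given $k$, with site marginals $J_k^{(i)}$. Expectations are over $k$ drawn from $J$.

By (2), $J$ is at most $\Gamma$ times the probability distribution $(\alpha_k/\Gamma)P_k(\mathbf s)$. Its divergence from that distribution is thus at most $\ln\Gamma$. The chain rule and the product form of $P_k$ give
$$\sum_i\mathbb E\,\mathrm{KL}\big(J_k^{(i)}\big\|P_k^{(i)}\big)\le\mathbb E\,\mathrm{KL}(J_k\|P_k)\le\ln\Gamma .$$
By Pinsker's and Jensen's inequalities, the numbers $\epsilon_i=\mathbb E\,\mathrm{TV}(J_k^{(i)},P_k^{(i)})$ have average at most $\rho$.

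Since $\mathbb EJ_k^{(i)}=P^{(i)}$, we have $\mathrm{TV}(\mathbb EP_k^{(i)},P^{(i)})\le\epsilon_i$. Lemma 7 and the triangle inequality give $\mathbb E\,\mathrm{TV}(J_k^{(i)},Q^\beta)=O(\epsilon_i+1/n)$. Using the estimate of $\Pr[\beta=1]$ and continuity of entropy, we obtain
$$\mathbb EH(J_k^{(i)})\le(1-t)H(Q^0)+tH(Q^1)+O\big(\sqrt{\epsilon_i+1/n}\big).\tag{5}$$

We next claim that
$$H(P^{(i)})-(1-t)H(Q^0)-tH(Q^1)\ge\ln c_i^U.\tag{6}$$
At a mixed site, $Q^0$ and $Q^1$ have entropy zero and no atom of $P^{(i)}$ exceeds $1/2$, so (6) holds.

At a monotone site, the left side is the posterior mutual information between $X$ and the state of the site. State $00$ has probability $(1-t)/(1-p)$ and leaves $X$ true with probability $p$. Every other state forces $X=1$. The mutual information is therefore $h(t)-(1-t)h(p)/(1-p)$. At $t=1/c_i^U$ we have $h(t)=\ln c_i^U-(1-t)\ln(c_i^U-1)$, so (1) gives equality in (6).

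Finally, the mutual information between $k$ and $\mathbf s$ is at most $\ln K$. Hence
$$\ln K\ge H(P)-\mathbb EH(J_k)\ge\sum_i\Big(H(P^{(i)})-\mathbb EH(J_k^{(i)})\Big).$$
Substituting (5) and (6), and using concavity of the square root, yields (4).

**Lower bounds.** Now draw $k$ with probability $\Gamma\alpha_k$. By (3), $\mathbb EP_k\le\Gamma P$, so $\mathrm{KL}(\mathbb EP_k\|P)\le\ln\Gamma$. Since $P$ is a product, the numbers $\epsilon_i=\mathrm{TV}(\mathbb EP_k^{(i)},P^{(i)})$ have average at most $\rho$.

The extra cost in this direction arises because each term is itself a lower bound: $\alpha_kP_k\le P$. Put
$$R_{k,i}=\max_{\sigma:\,P^{(i)}(\sigma)>0}\frac{P_k^{(i)}(\sigma)}{P^{(i)}(\sigma)} .$$
Choosing a maximizing state at each site shows that $1/\alpha_k\ge\prod_iR_{k,i}$. Also $R_{k,i}\ge1$, since $P_k$ is supported within the support of $P$.

For either value of $\beta$, there is a state $\sigma$ with $P^{(i)}(\sigma)$ bounded away from zero and $Q^\beta(\sigma)/P^{(i)}(\sigma)\ge c_i^L$. At a mixed site, use the atom of $Q^\beta$. At a monotone site, the choice $t=1/(2-p)$ gives
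$$\frac{Q^0(00)}{P^{(i)}(00)}=\frac{1-p}{1-t}=2-p,\qquad\frac{Q^1(11)}{P^{(i)}(11)}=\frac1t=2-p .$$
Thus $R_{k,i}\ge c_i^L-O(\mathrm{TV}(P_k^{(i)},Q^\beta))$. The logarithm is 1-Lipschitz on $[1,\infty)$, so Lemma 7 gives $\mathbb E\ln R_{k,i}\ge\ln c_i^L-O(\epsilon_i+1/n)$. Since the entropy of $k$ is at most $\ln K$,
$$\ln K\ge\mathbb E\ln\frac1{\Gamma\alpha_k}\ge\ln K_L-O(n\rho+1)-n\rho^2 .$$
This implies (4). ∎

**Remark 8.** The theorem does not depend on the witness being disconnected. List the $Y_{ij}$ in any order. For each consecutive pair $Y,Y'$, add the clauses $(Y\vee V)(Y'\vee V)$ with a fresh $V$ of weight $1-n^{-2}$. This multiplies $Z$ and every $Z'$ by factors in $[1-2/n,1]$, so the exponential gap persists. The dissociated formula is still a forest, while the original contains a subdivision of a path together with an arbitrary perfect matching.

## 6 VARYING THE MODEL

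### 6.1 UNBOUNDED WIDTH

The savings in Theorem 4 disappear if a sum must be valid at every width.

**Theorem 9. (Unbounded width).** *Let all $X_i$ be monotone with weight $1/2$. For every $\delta\in(0,1)$ there is an $\eta>0$ such that, for large $n$, some W2CNF has the following property. Every U-sum or L-sum for the class of all CNFs that has size at most $(2-\delta)^n$ has gap at least $e^{\eta n}$ on it.*

*Proof.* Use the witness with $t\in(1/2,1)$ chosen so that $(2-\delta)t<1$. Extend $P$ and $P_k$ to posterior distributions of $(\mathbf s,\mathbf x)$. Under $P$, the vector $\mathbf x$ lists the $X_i$, which are independent and true with probability $t$. Under $P_k$, it lists the first clones.

Let $E$ be an event that is increasing in $\mathbf x$ for each $\mathbf s$. It can be written as a CNF in the $Y$ variables and the first clones, with the clones occurring positively. Validity on $\mathcal W\wedge E$ gives $\sum_k\alpha_kP_k(E)\ge P(E)$ for a U-sum, and the reverse for an L-sum.

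Fix a small $\gamma>0$. Call $\mathbf s$ *typical* if the empirical distribution of its $n$ sites is within $\gamma$ of $P^{(1)}$. Call $k$ *rigid* if $\frac1n\sum_iP_k^{(i)}$ is within $2\gamma$ of $P^{(1)}$. By Hoeffding's inequality, atypical states have probability $e^{-\Omega(n)}$ under $P$. Likewise, typical states have probability $e^{-\Omega(n)}$ under $P_k$ if $k$ is not rigid.

For rigid $k$, apply Lemma 7 to the clone weights at a uniformly random site. This gives $\boldsymbol\beta^k\in\{0,1\}^n$ with $(t+O(\gamma))n$ ones and $\sum_i|w^k_{i;1}-\beta_i^k|=O(\gamma n)$. Under $P_k$ the $x_i$ are independent with means $w^k_{i;1}(1+u)/(1+uw^k_{i;1})$. So, except with probability $e^{-\Omega(n)}$, $\mathbf x$ lies in a Hamming ball of radius $O(\gamma n)$ around $\boldsymbol\beta^k$.

Let $S$ be the union of these balls, and let $S^\uparrow$ and $S^\downarrow$ be its upward and downward closures. A point of either closure with $(t\pm\gamma)n$ ones is within $O(\gamma n)$ of some $\boldsymbol\beta^k$. Hence
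$$P(\mathbf x\in S^\uparrow\cup S^\downarrow)\le e^{-\Omega(n)}+(2-\delta)^n\,t^n\,e^{nh(O(\gamma))}=e^{-\Omega(n)}$$
when $\gamma$ is small enough.

For a U-sum, take $E=\{\mathbf s\text{ is typical and }\mathbf x\notin S^\downarrow\}$. Then $P(E)\ge1/2$ and every $P_k(E)\le e^{-\Omega(n)}$, so $\Gamma e^{-\Omega(n)}\ge1/2$.

For an L-sum, take $E=\{\mathbf s\text{ is atypical or }\mathbf x\in S^\uparrow\}$. Then $P(E)\le e^{-\Omega(n)}$ and every $P_k(E)\ge1/2$, so $1/(2\Gamma)\le e^{-\Omega(n)}$. ∎

### 6.2 ARBITRARY USE OF EVALUATIONS

A *black-box upper bound* is a deterministic algorithm that knows the pattern and learns about $\mathcal F$ only through exact values $Z'(\mathcal F,\mathbf w)$ at adaptively chosen points. It must output a number that is at least $Z(\mathcal F)$ for every W2CNF, of any size. It may subtract, divide or otherwise process its answers.

**Theorem 10. (Black-box upper bounds).** *Suppose $m$ of the variables are mixed, and put*
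$$G=2^m\prod_{i\ \mathrm{monotone}}\frac2{1+\sqrt{p_i}} .$$
*There is a W2CNF on which every black-box upper bound with $K$ evaluations has gap at least $G/(4(K+1))$. If $m=0$ and each variable has two clones, the single dissociation $w_{i;j}=\sqrt{p_i}$ has gap exactly $G$ on this formula.*

*Proof.* Use the witness with $u=1/\sqrt{p_i}$ at monotone sites and the previous odds at mixed sites. Add a unit clause on a fresh variable of weight $\theta=\exp(-2/v(\mathbf 0))$.

We first show that any distribution $v'$ on states with $v'(\mathbf 0)\ge v(\mathbf 0)/2$ is realized by a W2CNF. For each $\mathbf s\ne\mathbf 0$, take a variable $V_{\mathbf s}$ that is true with odds $v'(\mathbf s)/v'(\mathbf 0)$. Use binary clauses to make these variables mutually exclusive, and to make $V_{\mathbf s}$ imply each clone literal with $s_{ij}=1$. Treat the other clones as in the witness. The resulting counts are $\sum v'(\mathbf s)\mathbf w^{\mathbf s}$ and $\sum v'(\mathbf s)M(\mathbf s)$, both multiplied by
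$$v'(\mathbf 0)^{-1}\prod_{\mathbf s\ne\mathbf 0}\big(1+v'(\mathbf s)/v'(\mathbf 0)\big)^{-1}\ge\theta .$$
A unit clause on a fresh variable reduces this factor to exactly $\theta$.

Suppose the algorithm queries $\mathbf w^1,\dots,\mathbf w^K$ on the witness and has gap $\Gamma$. Let $\mathbf w^0$ be the all-ones vector. Consider any $v''\ge0$ with
$$\sum_{\mathbf s}v''(\mathbf s)(\mathbf w^k)^{\mathbf s}=\sum_{\mathbf s}v(\mathbf s)(\mathbf w^k)^{\mathbf s},\qquad k=0,\dots,K .$$
The algorithm cannot distinguish the witness from the formula realizing $(v+v'')/2$. Its validity gives $\langle v'',M\rangle\le2\Gamma\langle v,M\rangle$. By linear programming duality, there is a function $\Lambda(\mathbf s)=\sum_{k=0}^K\lambda_k(\mathbf w^k)^{\mathbf s}$ with real coefficients such that
$$\Lambda\ge M,\qquad\langle v,\Lambda\rangle\le2\Gamma\langle v,M\rangle .$$

View $v\Lambda$ and $vM$ as matrices with rows indexed by $(s_{i1})_i$ and columns by $(s_{i2})_i$. Since $v$ is a product, $v\Lambda$ has rank at most $K+1$. Complement the column bits at the mixed sites and rescale both matrices by the same constant. Then $vM$ becomes a Kronecker product of the factors
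$$\begin{pmatrix}1&\sqrt{p_i}\\\sqrt{p_i}&1\end{pmatrix}\ \text{(monotone)},\qquad\begin{pmatrix}1&1/n\\0&1\end{pmatrix}\ \text{(mixed)} .$$
Its entries sum to at most $\sqrt e\,4^n/G$. So $v\Lambda$ becomes a nonnegative matrix with diagonal entries at least 1, whose row sums $\Sigma_j$ total at most $4\Gamma\cdot4^n/G$.

We finish with the rank argument of Fan and Hoffman (1954). Dividing each row by its sum gives a stochastic matrix. Its eigenvalues have modulus at most 1, so its trace is at most its rank. By Cauchy–Schwarz,
$$K+1\ge\sum_j\frac1{\Sigma_j}\ge\frac{4^n}{\sum_j\Sigma_j}\ge\frac G{4\Gamma}.$$

For the last claim, the square-root rule has gap $(1+u\sqrt{p_i})^2/(2+2\sqrt{p_i})=2/(1+\sqrt{p_i})$ at each site. ∎

## 7 CONCLUSION AND FUTURE WORK

For bounded width and weights bounded away from 0 and 1, we determined the exponential size at which nonnegative sums of dissociations become tight. Monotone variables allow exponential savings over cutset conditioning, and the savings are larger for upper bounds than for lower bounds. Mixed variables allow none.

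Our limits concern evaluations of one fixed dissociated formula. They do not cover algorithms that rewrite it between evaluations, for example by separating components or by interleaving resolution and elimination as Chou et al. (2018) do. In particular, the witness for mixed variables is not closed under resolution.

Two quantitative questions remain open. One is the exact trade-off between size and gap below the thresholds. The other is the optimal base when negative coefficients are allowed. For tight upper bounds on W2CNFs with monotone variables of weight $1/2$, Theorems 10 and 4 place it between $4-2\sqrt2\approx1.172$ and $1.25$.
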